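# The Mismatch Cancels: Net Greedy Regret of Thompson Sampling for Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial Thompson sampling (CTS) with the greedy oracle has greedy regret of order $\log T/\Delta^2$, because a small estimation error can cost a constant amount of reward (Kong et al., 2021). That regret counts only the rounds in which the learner does worse than the greedy solution. Since greedy is not optimal, an error can also do better. We ask how much reward is lost when both kinds of rounds are counted and the instance is drawn from a smooth density unknown to the learner. The losses of CTS alone can be $\Omega(\sqrt T)$, but we prove that its gains cancel them up to $O(\log^2T)$ in every Bernoulli problem. Optimism has no such guarantee: with the same oracle, CUCB has net regret $\Omega(\sqrt{T\log T})$ on a coverage problem with four edges. For strictly monotone rewards we find the exact coefficient of $\log^2T$ for CTS. It contains a new term involving the gradient of the density, and it can be negative.

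## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), an agent repeatedly selects a set of base arms, observes their outcomes and collects a reward. The two standard algorithms pass a surrogate for the unknown means to an offline oracle. The combinatorial upper confidence bound algorithm (CUCB; Chen et al., 2016) passes optimistic estimates. Combinatorial Thompson sampling (CTS; Wang and Chen, 2018) passes a posterior sample.

The offline problem is often NP-hard, and a common oracle is then the greedy algorithm. Kong et al. (2021) compared CTS with the solution that greedy returns on the true means. They found a *mismatch*: two candidates at one greedy step may differ by a tiny gap $\Delta$, while the final solutions they lead to differ by a constant. The resulting *greedy regret* has order $\log T/\Delta^2$, in place of the usual $\log T/\Delta$.

Greedy regret takes the positive part of the loss in each round. For an exact oracle this changes nothing, but for greedy it does. If confusing two candidates is costly on one side of a tie, it is profitable on the other side. This raises a question: **does the mismatch correspond to reward that is really lost, or is it paid back on neighbouring instances?**

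We remove the positive part and average over an arbitrary smooth density $w$ of instances. The algorithms are unchanged and do not know $w$. We prove three results.

1. On a small coverage problem, CTS loses $\Omega(\sqrt T)$ on one side of a tie. CUCB loses $\Omega(\sqrt{T\log T})$ even after its gains are subtracted (Theorem 1).
2. On every Bernoulli problem, the net regret of CTS is $O(\log^2T)$ in absolute value. For coverage with the uniform density, the coefficient is polynomial in the size of the graph (Theorem 2).
3. For strictly monotone rewards, the net regret of CTS divided by $\log^2T$ has an explicit limit (Theorem 3). The limit can have either sign.

## 2 Related Work

Lin et al. (2015) studied regret against the offline greedy solution, and Tajdini et al. (2024) studied a robust version under full-bandit feedback. Wang and Chen (2018) showed that CTS can have linear regret with a specially built approximation oracle. We use the model of Kong et al. (2021), who proved the $\log T/\Delta^2$ bounds for greedy. Perrault (2022) obtained $O(\log T/\Delta)$ for a class of oracles that includes greedy, against the weaker benchmark of a fixed fraction of the optimum. These analyses of CTS bound nonnegative losses, so they do not address cancellation.

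The closest average-case guarantee is that of Zuo et al. (2022). Building on Russo and Van Roy (2014), they prove Bayesian regret $O(\sqrt{T\log T})$ for Thompson sampling with a general oracle and the correct prior. For ordinary bandits, Lai (1987) identified $\log^2T$ as the optimal order of Bayesian regret and found its coefficient. Atsidakou et al. (2023) gave finite-time bounds of this order for UCB algorithms. Those two works integrate a per-instance regret of order $\log T/\Delta$ over the gap. Theorem 1(a) shows that integrating a nonnegative per-instance bound cannot give less than $\sqrt T$ here.

Our proofs borrow several ideas. Examining the first step at which two greedy runs differ comes from Kong et al. (2021). Lemma 1 is a form of loser-independence (Chekuri and Gamzu, 2009). Swapping one block at a time is the covariance identity of Chatterjee (2008). We also use waiting-time arguments in the manner of Agrawal and Goyal (2013), and bounds on near ties in the manner of Beier and Vöcking (2006).

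## 3 Setting

There are $m$ independent Bernoulli base arms with unknown mean vector $\mu\in\Omega=(0,1)^m$. They are partitioned into $n$ nonempty *units*. For a vector $x$, the *block* $x_u$ consists of its coordinates in unit $u$. In round $t$ the agent plays a set $S_t$ of $K<n$ units and observes all arms in these units. The expected reward of a set $Q$ of at most $K$ units is $r(Q,\mu)$.

**Assumption 1.** The function $r(Q,\cdot)$ depends only on the blocks in $Q$ and is affine in each coordinate.

This holds whenever the reward is a function of the observed Bernoulli outcomes, and we assume it throughout. The next assumption is not needed for our general upper bound.

**Assumption 2 (Strict monotonicity).** $\partial_i r(Q,x)>0$ for every $x\in\Omega$ and every arm $i$ in a unit of $Q$.

> **Algorithm 1: Greedy**, with input $x$.
> Start with $Q=\emptyset$. Repeat $K$ times: append the unit $s\notin Q$ that maximizes $r(Q\cup\{s\},x)$, breaking ties by a fixed order. Output the resulting sequence $G(x)$.

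We treat a sequence as a set when evaluating rewards or membership. The *net greedy regret*, and its average under a density $w$, are
$$R(T,\mu)=\mathbb E_\mu\sum_{t=1}^T\big[r(G(\mu),\mu)-r(S_t,\mu)\big],\qquad R_w(T)=\int_\Omega R(T,\mu)\,w(\mu)\,d\mu .$$
The greedy regret of Kong et al. replaces each summand by its positive part. The density $w$ need not be a product or have full support.

**An example: probabilistic maximum coverage (PMC).** The arms are the edges of a bipartite graph, and a unit consists of the edges at one left node. Giving absent edges weight zero,
$$r(Q,\mu)=\sum_v\Big(1-\prod_{u\in Q}(1-\mu_{uv})\Big).$$
Both assumptions hold, and all partial derivatives lie in $[0,1]$.

## 4 Algorithm

> **Algorithm 2: CTS with Beta priors and Greedy.**
> Set $a_i=b_i=1$ for every arm. In round $t$, draw independent $\theta_{t,i}\sim\mathrm{Beta}(a_i,b_i)$ and play $S_t=G(\theta_t)$. For each observed arm, increment $a_i$ if its outcome is $1$, and increment $b_i$ otherwise.

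This is the algorithm of Kong et al. for Bernoulli outcomes. We compare it with CUCB, which plays $G(\bar\mu_t)$, where
$$\bar\mu_{t,i}=\min\{1,\hat\mu_{t,i}+\rho_{t,i}\},\qquad \rho_{t,i}=\sqrt{3\log t/(2N_{t,i})}.$$
Here $N_{t,i}$ and $\hat\mu_{t,i}$ are the count and empirical mean of arm $i$ before round $t$. An unobserved arm has index $1$.

## 5 Lower Bound

We use the graph of Kong et al. with one node removed and different weights. Its four edges are $(u_1,v_1),(u_2,v_1),(u_2,v_2),(u_3,v_2)$, numbered in this order, and $K=2$. At $\mu^0=(0.6,0.3,0.3,0.5)$ the rewards are as follows.

| Set | Reward | Set | Reward |
|---|---|---|---|
| $\{u_1\}$ | 0.6 | $\{u_1,u_3\}$ | 1.10 |
| $\{u_2\}$ | 0.6 | $\{u_1,u_2\}$ | 1.02 |
| $\{u_3\}$ | 0.5 | $\{u_2,u_3\}$ | 0.95 |

Let $U_0$ be the open $\ell_\infty$ ball of radius $0.005$ around $\mu^0$. Throughout $U_0$, each strict inequality within a column of the table holds with margin at least $0.04$. Put $f(\mu)=\mu_2+\mu_3-\mu_1$. Greedy returns the optimal action $(u_1,u_3)$ when $f<0$, and the worse action $(u_2,u_1)$ when $f>0$.

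A learner that misjudges the sign of $f$ therefore loses on one side and gains on the other. Near the tie, the bonuses of CUCB make it choose $u_2$ almost always, so it takes the losses without the gains.

**Theorem 1 (Lower bound).** *In this problem, let $w$ be a Lipschitz density supported in $U_0$ with $w(\mu^0)>0$.*

*(a) CTS satisfies $\int_{\{f<0\}}R(T,\mu)w(\mu)\,d\mu=\Omega(\sqrt T)$. In particular, its averaged greedy regret is $\Omega(\sqrt T)$.*

*(b) CUCB satisfies $R_w(T)=\Omega(\sqrt{T\log T})$.*

The proof is in Appendix B.

## 6 Upper Bound

**Definition 1 (Stability radius and crossing number).** Let $d(x)$ be the $\ell_\infty$ distance from $x$ to $\{y\in\Omega:G(y)\ne G(x)\}$, capped at $1$. Let $g_i(x_{-i})$ be the number of values that $G$ takes as $x_i$ varies. Define
$$\Gamma=\sum_{i=1}^m\int g_i(x_{-i})\,dx_{-i},\qquad\text{so that}\quad m\le\Gamma\le mn^K .$$

For an action $S$, write $F_S=w\cdot r(S,\cdot)$. Let $\Lambda$ be a common Lipschitz constant, in the $\ell_1$ norm, of all differences $F_S-F_{S'}$.

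**Theorem 2 (Upper bound).** *For every Lipschitz density $w$ and every $T\ge3$, CTS satisfies*
$$|R_w(T)|\le 73\,\Lambda\, m\,n\,\Gamma\log^2T .$$
*For PMC, $\Gamma\le Knm^3$. In particular, for PMC with $w\equiv1$, we have $|R_w(T)|\le73Kn^2m^4\log^2T$.*

Greedy selects a unit $u$ exactly when $u$ would win some step of the run made without it. Under Assumption 2, raising a coordinate of $u$ preserves this property. This justifies the following definition.

**Definition 2 (Thresholds and jumps).** For an arm $i$ in unit $u$, let $\tau_i=\tau_i(x_{-i})\in[0,1]$ be the threshold such that $u\in G(x)$ for $x_i>\tau_i$ and $u\notin G(x)$ for $x_i<\tau_i$. If $0<\tau_i<1$, let $S_i^+$ and $S_i^-$ be the outputs just above and just below $\tau_i$, and put $J_i=r(S_i^+,\cdot)-r(S_i^-,\cdot)$.

**Theorem 3 (Exact coefficient).** *Under Assumption 2, for every density $w\in C^1([0,1]^m)$, CTS satisfies*
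$$\lim_{T\to\infty}\frac{R_w(T)}{\log^2T}=\frac12\sum_{i=1}^m\int_{\{0<\tau_i<1\}}\tau_i(1-\tau_i)\Big[w\,\partial_ir(S_i^+,\cdot)+J_i\,\partial_iw\Big](\tau_i,x_{-i})\,dx_{-i}.\tag{1}$$

The proofs are in Appendices C and D.

### 6.1 Discussions

**The size of the cancellation.** In the problem of Section 5, CTS loses $\Omega(\sqrt T)$ on $\{f<0\}$. By Theorem 2, it gains the same amount on $\{f>0\}$, up to $O(\log^2T)$.

**What remains of the mismatch.** An exact oracle switches only between actions of equal reward, so $J_i$ vanishes at the threshold. The mismatch is the failure of this equality. In (1) the jump enters only through $J_i\partial_iw$, so it contributes nothing under the uniform density.

**CTS can earn more than greedy with known means.** Take a $C^1$ density $w$ as in Theorem 1, and put $w_\lambda=we^{\lambda f}/z_\lambda$, where $z_\lambda$ normalizes. Only arms $2$ and $3$ have thresholds in $U_0$. These lie on $\{f=0\}$, where $J_i\le-0.04$. On that surface, $z_\lambda w_\lambda=w$ and $z_\lambda\partial_iw_\lambda=\partial_iw+\lambda w$ for $i=2,3$. Hence (1) equals $(c_0-\lambda c_1)/z_\lambda$ with $c_1>0$, and both signs occur. This also shows that the order in Theorem 2 is tight in both directions.

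**Comparison with MAB.** For an ordinary bandit, $\tau_i=\max_{j\ne i}x_j$ and the jump vanishes. Then (1) is the expression of Lai (1987), written in the mean parametrization. For $w\equiv1$ it equals $(n-1)/(2(n+1))$.

**Scope.** The cancellation is across instances, so it does not contradict the fixed-instance lower bound of Kong et al. The constant $\Lambda$ can be exponential in $m$ when $w$ is concentrated. Theorem 1(b) rules out a general guarantee for CUCB, but does not say that CUCB is worse on every problem.

### 6.2 Proof Sketch

We absorb $w$ into the reward and draw $\mu$ uniformly. Given the history, $\mu$ and $\theta_t$ are then independent samples from one product distribution. Swapping them one block at a time pairs each mistake with its reverse. The two jumps cancel, leaving a term of the size of the estimation error.

A second swap charges this error to a unit that is actually played. We obtain a surrogate regret with the same average as the true one, but of size $O(\log T/d(\mu))$ on every sample path. Integrating gives Theorem 2.

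For Theorem 3 we evaluate the surrogate at gap $\delta=T^{-\gamma}$. If the narrowly losing unit is outside the greedy solution, it is played order $\delta^{-2}\log(T\delta^2)$ times. Almost all of these plays occur at its most likely winning sample, which determines the coefficient.

### 6.3 Extension to Constrained Greedy

The first bound of Theorem 2 uses only Lemma 1 and the fact that each set $\{G=S\}$ meets axis-parallel lines in intervals. Both remain true, with the same proofs, if the units allowed at each step are an arbitrary function of the earlier choices. The bound therefore also covers greedy under matroid or other feasibility constraints.

## 7 Conclusion

Averaged over a smooth family of instances, almost all of the reward that CTS loses to the mismatch is paid back. What remains is $O(\log^2T)$, with the coefficient (1). CUCB can instead retain a net loss of $\Omega(\sqrt{T\log T})$. We leave open whether the cancellation survives inflating the posterior variance, and what replaces (1) for probabilistically triggered arms.

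## A Notations

Put $L=\log T$, and let $N_{t,u}$ count the plays of $u$ before round $t$. Define
$$\epsilon_{t,u}=3\sqrt{\frac{L}{N_{t,u}+1}},\qquad \epsilon_t(S)=\max_{u\in S}\epsilon_{t,u},\qquad \mathcal C_t=\{\|\theta_{t,u}-\mu_u\|_\infty\le\epsilon_{t,u}\text{ for all }u\}.$$
Charge each round to its least observed played unit. For every set $I$ of rounds and every $z>0$, this gives
$$\sum_{t\in I}\epsilon_t(S_t)\le6\sqrt{nL|I|},\qquad \#\{t:\epsilon_t(S_t)\ge z\}\le 9nL/z^2.\tag{2}$$

We draw the successive observations of every arm in advance and call this the *table*. Let $\bar X_{i,N}$ and $\Pi_{i,N}$ be the empirical mean and the posterior after $N$ observations of arm $i$, with $\bar X_{i,0}=\mu_i$.

A *comparison* is a polynomial $f=r(P\cup\{s'\},\cdot)-r(P\cup\{s\},\cdot)$, with $|P|<K$ and distinct units $s,s'\notin P$. A point $x\in\Omega$ is a *simple tie* if arbitrary tie-breaking at $x$ yields exactly two greedy sequences,
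$$S=(P,s,\dots)\quad\text{and}\quad S'=(P,s',\dots).$$
Apart from $f$, every comparison of a chosen unit with a rejected one along $S$ or $S'$ is then strict. So on a box $U$ around $x$, we have $G=S$ where $f<0$ and $G=S'$ where $f>0$.

Let $W$ be the set of simple ties. Under Assumption 2 it is a smooth hypersurface, with unit normal $\nu=\nabla f/|\nabla f|$. We write $\sigma$ for $(m-1)$-dimensional Hausdorff measure, and $\mathrm{pr}_i$ for the projection deleting coordinate $i$.

## B Proof of Theorem 1

**Part (a).** When $f(\mu)<0$, we have $R(T,\mu)\ge0.04\,\mathbb E_\mu N_{T+1,u_2}$. Every $x\in U_0$ with $f(x)=0$ is a simple tie. Put $\mu=x-\delta e_2$.

Apply Lemma 6 with $M=1$ and $A$ large. It gives $\lambda(x)$ such that, for small $\delta$, the unit $u_2$ is played at least $\delta^{-2}$ times in the first $\lambda(x)\delta^{-2}$ rounds with probability at least $1/2$. Substituting $\delta=z/\sqrt T$ and using Fatou's lemma,
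$$\liminf_{T\to\infty} T^{-1/2}\int_{\{f<0\}}R\,w\,d\mu\ \ge\ \int_{\{f=0\}}w(x)\int_{\sqrt{\lambda(x)}}^\infty\frac{0.02}{z^2}\,dz\,dx_{-2}>0 .$$

**Part (b).** All estimates below are uniform over $\mu\in U_0$. Call a round *valid* if $|\hat\mu_{t,i}-\mu_i|\le\rho_{t,i}$ for all observed arms. By Hoeffding's inequality, the expected number of invalid rounds is $O(1)$. In a valid round, for every $Q$,
$$r(Q,\mu)\le r(Q,\bar\mu_t)\le r(Q,\mu)+2\sum_{u\in Q}\sum_{i\in u}\rho_{t,i}.$$

Call a round *stray* if $S_t$ is neither $(u_1,u_3)$ nor $(u_2,u_1)$. In a valid stray round, Greedy prefers a prefix of $S_t$ to a set that is better by at least $0.04$. Some played unit then has $O(L)$ observations. Hence the expected number of stray rounds is $O(L)$.

Let $Y$ count the rounds with $S_t=(u_1,u_3)$. If $f(\mu)>0$, a valid round of this kind requires $2\rho_{t,1}\ge f(\mu)$. Therefore
$$\mathbb E_\mu Y\le 6L/f(\mu)^2+O(1).\tag{3}$$

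With probability $1-o(1)$, there are at most $T^{1/4}$ stray rounds and, by Lemma 9, $\sqrt N|\bar X_{i,N}-\mu_i|\le L^{1/4}$ for all $i$ and $N\le T$. Work on this event and take $t\in[\sqrt T,T]$. Then $N_{t,u_1}=(1-o(1))t$, and every estimation error is $o(\rho_{t,i})$. With $\rho(t)=\sqrt{3\log t/(2t)}$,
$$\bar\mu_{t,1}\le\mu_1+(1+o(1))\rho(t)<1,\qquad \bar\mu_{t,2}+\bar\mu_{t,3}\ge\min\{1,\ \mu_2+\mu_3+(2-o(1))\rho(t)\}.$$
Since $\rho(t)\ge\sqrt{3L/(2T)}$, the unit $u_2$ beats $u_1$ in all these rounds whenever $f(\mu)\ge-\sqrt{L/T}$. On this range of $\mu$ we thus have $\mathbb E_\mu Y\le\varepsilon_TT$, with $\varepsilon_T\to0$.

On $\{f<0\}$ we have $R(T,\mu)\ge0.04(T-\mathbb E_\mu Y)\ge0$. The slab $-\sqrt{L/T}\le f<0$ has $w$-mass $\Omega(\sqrt{L/T})$, so it contributes $\Omega(\sqrt{TL})$.

On $\{f>0\}$ we have $R(T,\mu)\ge-\mathbb E_\mu Y-O(L)$. By (3), the total gain there is at most
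$$O(L)+O\Big(\int_0^1\min\{\varepsilon_TT,\,6L/z^2\}\,dz\Big)=o(\sqrt{TL}).\qquad\square$$

## C Proof of Theorem 2

Lemma 2 constructs surrogate regrets $Z_t$. Its pathwise bound and (2) give
$$\sum_{t\le T}|Z_t|\le36\,\Lambda mnL\min\{1/d(\mu),\sqrt T\}.\tag{4}$$
By Lemmas 2 and 3,
$$|R_w(T)|\le36\Lambda mnL(1+\Gamma L)+4\Lambda m^2/T^2\le73\Lambda mn\Gamma L^2 .$$
For PMC, Lemma 5 bounds $\Gamma$, and we may take $\Lambda=1$ when $w\equiv1$. $\square$

### C.1 Technical Lemmas

**Lemma 1.** *If $G(x)\ne G(y)$, then $d(x)\le\max_{u\in G(x)\cup G(y)}\|x_u-y_u\|_\infty$. If, in addition, $x$ and $y$ differ only in block $u$, then $u\in G(x)\cup G(y)$.*

*Proof.* Write $G(x)=(P,s,\dots)$ and $G(y)=(P,s',\dots)$ with $s\ne s'$. Let $z$ equal $y$ on the blocks of $G(x)\cup G(y)$, and equal $x$ elsewhere. After $P$, the unit $s'$ is preferred to $s$ under $y$, and hence also under $z$. So $G(z)\ne G(x)$, which gives both claims. $\square$

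**Lemma 2.** *There are random variables $Z_t$, each a function of $\mu$, $\theta_t$ and the history, such that*
$$|Z_t|\le2\Lambda m\,\epsilon_t(S_t)\,\mathbf 1\{\epsilon_t(S_t)\ge d(\mu)\},\qquad \Big|R_w(T)-\int_\Omega q_T(\mu)\,d\mu\Big|\le\frac{4\Lambda m^2}{T^2},$$
*where $q_T(\mu)=\mathbb E_\mu\sum_{t\le T}Z_t$.*

*Proof.* Draw $\mu$ uniformly and condition on the history before round $t$. Then $\mu$ and $\theta_t$ are independent samples from the product posterior. Let $x,y$ be two such samples. The conditional contribution of round $t$ to $R_w(T)$ is
$$\mathbb E[F_{G(\mu)}(\mu)-F_{G(\theta_t)}(\mu)]=\mathbb E[F_{G(x)}(x)-F_{G(x)}(y)].\tag{5}$$

Order the units by nondecreasing $N_{t,u}$, and denote this order by $\prec$. Let $x^u$ be $x$ with block $u$ replaced by $y_u$. Define
$$\xi_u=(y_{\prec u},x_{\succeq u}),\qquad \xi_u'=(y_{\preceq u},x_{\succ u}),$$
$$D_u=(F_{G(x)}-F_{G(x^u)})(\xi_u)-(F_{G(x)}-F_{G(x^u)})(\xi'_u).$$

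The right side of (5) telescopes into $\sum_u\mathbb E[F_{G(x)}(\xi_u)-F_{G(x)}(\xi_u')]$. The swap $x_u\leftrightarrow y_u$ preserves the joint law, exchanges $x$ with $x^u$, and exchanges $\xi_u$ with $\xi'_u$. Hence the $u$-th term equals $\frac12\mathbb ED_u$, and $D_u$ is invariant under the swap. Put
$$\kappa_u=\mathbf 1\{u\in G(x)\}\big(1-\tfrac12\mathbf 1\{u\in G(x^u)\}\big),\qquad \Phi(x,y)=\sum_u\kappa_uD_u .$$
By Lemma 1, $\kappa_u$ and its swapped value sum to $1$ whenever $D_u\neq0$. So (5) equals $\mathbb E\Phi(x,y)$. Moreover,
$$|\Phi(x,y)|\le\Lambda\sum_{u\in G(x)}\|x_u-y_u\|_1\le\Lambda m.\tag{6}$$

Split $\mathbb E\Phi(x,y)$ according to whether $\epsilon_t(G(x))>\epsilon_t(G(y))$. Take $(x,y)=(\theta_t,\mu)$ in that part, and $(x,y)=(\mu,\theta_t)$ in the other. This shows that (5) is the expectation of the bracket in
$$Z_t=\mathbf 1_{\mathcal C_t}\Big[\Phi(\theta_t,\mu)\,\mathbf 1\{\epsilon_t(S_t)>\epsilon_t(G(\mu))\}+\Phi(\mu,\theta_t)\,\mathbf 1\{\epsilon_t(S_t)\ge\epsilon_t(G(\mu))\}\Big].\tag{7}$$

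By (6), each term is at most $\Lambda m\epsilon_t(S_t)$ in absolute value on $\mathcal C_t$. If the first term is nonzero, then $S_t\ne G(\mu)$, and Lemma 1 gives $d(\mu)\le\epsilon_t(S_t)$. If the second is nonzero, then replacing some block $u\in G(\mu)$ of $\mu$ by $\theta_{t,u}$ changes the output, so $d(\mu)\le\epsilon_{t,u}\le\epsilon_t(S_t)$. This proves the first claim.

Lemma 8(c) and a union bound over arms and counts give $\mathbb P_\mu(\mathcal C_t^c)\le2mT^{-3}$. With (6), this proves the second claim. $\square$

**Lemma 3.** *For every closed $\mathcal A\subseteq[0,1]^m$,*
$$\int_{\mathcal A}\min\{1/d,\sqrt T\}\,d\mu\le1+L\sum_i\int_{\mathrm{pr}_i\mathcal A}g_i .$$

*Proof.* A cell $C=\{G=S\}$ is defined by inequalities that are affine in each coordinate. It therefore meets every axis-parallel line in an interval.

Fix $\varepsilon\le1$. Let $C_j$ be the set of points that stay in $C$ under every change, within $\Omega$, of the first $j$ coordinates by at most $\varepsilon$ each. Then $C_0=C$ and $C\cap\{d<\varepsilon\}\subseteq C_0\setminus C_m$.

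On a line in direction $j$, the set $C_{j-1}$ is an intersection of intervals, and so an interval. Thus $C_{j-1}\setminus C_j$ has length at most $2\varepsilon$ on that line, and is empty if the line misses $C$. Summing over cells and directions,
$$\mathrm{vol}(\mathcal A\cap\{d<\varepsilon\})\le2\varepsilon\sum_j\int_{\mathrm{pr}_j\mathcal A}g_j.$$
Put $\varepsilon=1/z$ and integrate over $1\le z\le\sqrt T$. $\square$

**Lemma 4.** *Under Assumption 2, extend the Lipschitz function $d$ to $[0,1]^m$. Then $W_0=\{d=0\}\setminus W$ is compact and $\sigma(W_0)=0$.*

*Proof.* The set $W$ is relatively open in $\{d=0\}$, so $W_0$ is compact.

At a point of $W_0\cap\Omega$ there are at least three greedy sequences. Let $f$ be a tie at the first tied step, between $s$ and $s'$ after $P$. There is a second tie $f'$, at the same step or a later one, that compares some unit $u\notin P\cup\{s,s'\}$. The nonzero vector $\nabla f$ vanishes on block $u$, while $\nabla f'$ does not. Such points therefore lie in finitely many manifolds of codimension two.

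Now consider the facet $x_i=0$. Write each comparison as $p_0+x_ip_1$, where $p_0,p_1$ are polynomials in $x_{-i}$ that are not both zero. Near almost every point of the facet, the comparison has constant sign in $\Omega$: that of $p_0$, or that of $p_1$ if $p_0\equiv0$. So $d>0$ almost everywhere on the facet. The facets $x_i=1$ are treated in the same way. $\square$

**Lemma 5.** *For PMC, $\Gamma\le Knm^3$.*

*Proof.* Almost every line in direction $i$ avoids $W_0$, and no comparison vanishes identically on it. On such a line, $g_i-1$ is at most the number of points of $W$. The area formula gives
$$\Gamma\le m+\sum_i\int_W|\nu_i|\,d\sigma.$$

Split $W$ into pieces according to the tied step and the tied pair $\{s,s'\}$. On a piece, $P$ is a prefix of the greedy run without $s$ and $s'$, so it does not depend on their blocks. For $j\in s\cup s'$, a line in direction $j$ therefore meets the piece at most once. Consequently, for every $\phi\ge0$,
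$$\int_{\rm piece}|\nu_j|\,\phi(x_{-j})\,d\sigma\le\int\phi(x_{-j})\,dx_{-j}.\tag{8}$$

Here $f=\sum_v\omega_v(x_{s'v}-x_{sv})$, with $\omega_v=\prod_{u\in P}(1-x_{uv})$. Let $i=(u,v)\notin s\cup s'$, and suppose $\partial_if\ne0$ at a point of the piece. Then some edge of $s\cup s'$ ends at $v$. Since $f=0$, another ends at some $v'\ne v$. We have
$$|\partial_if|\le\frac{\omega_v}{1-x_i}\le1,\qquad \omega_{v'}\ge\omega:=\prod_{l\notin s\cup s'\cup\{i\}}(1-x_l).$$
Both $\omega_v$ and $\omega_{v'}$ occur among the numbers $|\partial_jf|$, $j\in s\cup s'$. Hence
$$|\nu_i|\le\min\Big\{\frac1{1-x_i},\frac1\omega\Big\}\sum_{j\in s\cup s'}|\nu_j| .$$

The minimum has integral $1+\int\log(1/\omega)\le m$. By (8), $\int_{\rm piece}|\nu_i|\,d\sigma\le m(|s|+|s'|)$. This bound also holds for $i\in s\cup s'$, by (8) with $\phi=1$. Summing over arms, steps and pairs gives $\Gamma\le m+K(n-1)m^3$. $\square$

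## D Proof of Theorem 3

By Lemma 2, it suffices to find the limit of $L^{-2}\int q_T$. Let $\mathcal A$ be a closed neighbourhood of $W_0$. By (4) and Lemma 3,
$$\limsup_{T\to\infty}L^{-2}\int_{\mathcal A}|q_T|\le C\sum_i\mathrm{vol}_{m-1}(\mathrm{pr}_i\mathcal A).$$
By Lemma 4, the right side tends to zero as $\mathcal A$ shrinks to $W_0$. We may therefore insert a continuous cutoff that vanishes near $W_0$, and remove it at the end.

Regions where $d$ is bounded below contribute $O(L)$. A finite partition of unity reduces the rest to small boxes around simple ties. We treat the two sides of $W$ separately, always labelling the side under study as $\{f<0\}$.

Fix $j\in s'$ and write $\mu=x-\delta e_j/\partial_jf(x)$, with $x\in W$. Then
$$f(\mu)=-\delta,\qquad d\mu=\frac{d\sigma(x)\,d\delta}{|\nabla f(x)|},\qquad d(\mu)\ge c\delta .$$
By (4), the range $\delta<T^{-1/2}$ contributes $O(L)$, and $\delta q_T/L$ is bounded. Substitute $\delta=T^{-\gamma}$, so that $|d\delta|=L\delta\,d\gamma$. Lemma 7, dominated convergence and $\int_0^{1/2}2(1-2\gamma)\,d\gamma=\frac12$ give the limit
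$$\frac12\sum_{\text{two sides}}\int_W\mathbf 1\{s'\notin S\}\sum_{i\in s'}x_i(1-x_i)\,\partial_i(F_{S'}-F_S)\,\nu_i\,d\sigma .$$

Fix an arm $i$ in unit $u$. A simple tie with $s'=u\notin S$ satisfies $x_i=\tau_i$, $S'=S_i^+$ and $S=S_i^-$. Conversely, by Lemma 4, almost every threshold point with $0<\tau_i<1$ is a simple tie, which we label so that $S=S_i^-$. Its comparison depends on $x_i$, and $u\notin S$, so $u=s'$.

Finally, $\nu_i\,d\sigma=dx_{-i}$, and $r(S_i^-,\cdot)$ does not depend on $x_i$. This gives (1). The integrand of (1) is bounded, so the cutoff can be removed. $\square$

### D.1 Technical Lemmas

Suppose Assumption 2 holds. Fix a simple tie $x$, with $S,S',P,s,s',f,U$ as in Appendix A. Let $\mu\to x$ with $f(\mu)=-\delta<0$. Put
$$N_*=\delta^{-2},\qquad V=S\cup\{s'\}.$$
Lemma 6 fixes a constant $\alpha\in(0,1/4]$ that depends only on $x$. Call the table *good* if
$$N(\bar X_{i,N}-\mu_i)^2\le A+\alpha\min\{\log N,\ |\log(N/N_*)|\}\quad\text{for all }i\text{ and }N\ge1.\tag{9}$$
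Apply Lemma 9 to the intervals $[2^k,2^{k+1}]$ and $[2^kN_*,2^{k+1}N_*]$, $k\in\mathbb Z$. It shows that the table is good with probability at least $1-C_\alpha me^{-A}$.

Both proofs below condition on a good table, and their estimates are uniform over such tables. We write $\mathbb P_t$ for probability given the table and the past. For every fixed open interval $I\ni x_i$, and $\mu$ close to $x$,
$$\Pi_{i,N}(I)\ge c,\qquad \Pi_{i,N}(I^c)\le Ce^{-cN}\qquad\text{for all }N.\tag{10}$$
For large $N$ this follows from (9) and Lemma 8(a). For bounded $N$ there are finitely many posteriors, each with full support.

**Lemma 6.** *Fix $M\ge1$, and let $t_0$ be the first round with $N_{t,u}\ge MN_*$ for all $u\in V$. Given a good table, for $\mu$ close to $x$ and all $\lambda\ge1$,*
$$\mathbb P(t_0>\lambda N_*)\le C/\sqrt\lambda,$$
*where $C$ does not depend on $\lambda$ or $\delta$.*

*Proof.* Consider a round $t<t_0$ with $t\le\lambda N_*$. Let $u\in V$ have the smallest count, $N<MN_*$. If $u\in S$, put $z=\mu$. Otherwise $u=s'$, and we obtain $z$ from $\mu$ by raising one coordinate of $s'$ by $O(\delta)$, so that $f(z)>0$.

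Replace the coordinates of $z$ in the blocks of $V$ by those of $\theta_t$, one at a time. Fix a small $\rho>0$. Since $f$ is affine in each coordinate, one of the two intervals of length $\rho/\sqrt{N_{t,i}+1}$ with endpoint $z_i$ preserves the sign of $f$. By Lemma 8(b), this interval has posterior mass at least
$$c\exp\big(-C_0N_{t,i}(\bar X_{i,N_{t,i}}-\mu_i)^2\big),$$
where $C_0$ depends only on $x$. The shift in $z$ affects only $c$, because $N\delta^2<M$.

Choose $\alpha\le1/(2mC_0)$. All counts in $V$ lie between $N$ and $\lambda N_*$. By (9), the product of these masses is therefore at least $c\sqrt{(N+1)/(\lambda N_*)}$. By (10), the remaining blocks independently lie in $U$ with probability at least $c$. If all these events occur, $u$ is played.

The expected number of such rounds with a given pair $(u,N)$ is thus at most $C\sqrt{\lambda N_*/(N+1)}$. Summing over pairs gives $C\sqrt\lambda N_*$, and Markov's inequality completes the proof. $\square$

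**Lemma 7.** *Let $w$ be $C^1$ and $\delta=T^{-\gamma}$, with $0<\gamma<1/2$. Put*
$$a=\nabla_{s'}f(x),\qquad b=\nabla_{s'}(F_{S'}-F_S)(x),\qquad\Sigma=\mathrm{diag}\big(x_i(1-x_i)\big)_{i\in s'}.$$
*Then*
$$\frac{\delta}{L}\,q_T(\mu)\ \longrightarrow\ 2(1-2\gamma)\,\mathbf 1\{s'\notin S\}\;b^\top\Sigma a .$$

*Proof.* Fix a small $\eta>0$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $r,w,x,\gamma$. Other constants may also depend on $A$ and $\eta$. By (2) and Lemma 2, for every set $I$ of rounds,
$$\frac\delta L\sum_{t\in I}|Z_t|\le12\Lambda m\sqrt{\frac{n|I|}{LN_*}}.\tag{11}$$
So any $o_{\mathbb P}(LN_*)$ rounds may be discarded.

**Step 0: the box.** Call $u\notin S\cup S'$ *idle* if no value of its block, with the other blocks fixed at $x$, lets it strictly beat the chosen unit at a step of $S$ or $S'$. By strict monotonicity, an idle unit loses strictly for every value of its block in the open cube.

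We can therefore take $U_u=[\zeta,1-\zeta]^{|u|}$ for every idle unit, after shrinking the other sides of $U$. By (10), we can choose $\zeta$ so that each such $U_u$ has posterior mass at least $1-\eta$ at every count.

For each other $u\notin S\cup S'$, there is an open set $Y_u$ of values for which $u$ wins some step of $S$ or $S'$. We shrink $U$ so that this holds whenever the other blocks lie in $U$. For $u\in S'\setminus V$, put $Y_u=U_u$.

**Step 1: ordinary rounds.** By (9), we can choose $M$ so large that, for $N\ge MN_*$ and large $T$, the mean of $\Pi_{i,N}$ is within $\eta\delta/2$ of $\mu_i$. Enlarging $M$ if necessary, Lemma 8(a) then gives
$$\Pi_{i,N}(|y-\mu_i|>H\delta)\le2e^{-NH^2\delta^2/2}\le\tfrac12\qquad(H\ge\eta,\ N\ge MN_*).\tag{12}$$
By Lemma 6, $t_0=O_{\mathbb P}(N_*)$.

If the blocks of $\theta_t$ in $V$ are within $\eta\delta$ of $\mu$ and the others lie in $U$, then $f(\theta_t)<0$ and $S_t=S$. Hence
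$$\mathbb P_t(S_t=S)\ge c\qquad(t\ge t_0).\tag{13}$$
Call a round *accurate* if the blocks of $\theta_t$ in $S$ are within $\eta\delta$ of $\mu$. By (13), after $t_0$ each unit of $S$ spends at most $1/c$ rounds at each count in expectation. Summing (12) over counts, the expected number of inaccurate rounds after $t_0$ is $O(N_*)$.

For large $T$, (9) gives $|\bar X_{i,N}-\mu_i|\le\sqrt{L/(N+1)}$ for all $N\le T$. So $\mathbb P_t(\mathcal C_t^c)\le2mT^{-2}$ by Lemma 8(a). By (2), only $O(L)$ rounds satisfy $\mathcal C_t$ and have a played block outside $U$.

Call a round *ordinary* if $t\ge t_0$, it is accurate, $\mathcal C_t$ holds, and all played blocks lie in $U$. We have shown that all but $O_{\mathbb P}(N_*)$ rounds are ordinary. Define
$$E_t=\{t\text{ is accurate},\ \theta_{t,s'}\in U_{s'},\ f(\theta_t)>0\}.$$

If $S_t\ne S$ in an ordinary round, the first disagreement reverses a comparison whose blocks all lie in $U$. That comparison must be $f$. So in an ordinary round, almost surely, $S_t\ne S$ exactly when $E_t$ holds, and then $s'$ is played.

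In an accurate round, replacing one block of $\mu$ in $S$ by its sample leaves the output equal to $S$. Thus $\Phi(\mu,\theta_t)=0$. By (7), an ordinary round has $Z_t=0$ unless $E_t$ holds.

If $s'\in S$, accuracy implies $f(\theta_t)<0$, so $E_t$ is impossible and $\frac\delta L\sum_tZ_t\to0$ in probability. In Steps 2–4, assume $s'\notin S$.

**Step 2: the plays of $s'$.** Define
$$\beta_t=\frac{N_{t,s'}}{LN_*},\qquad h_t=\frac{\theta_{t,s'}-\mu_{s'}}\delta,\qquad v=a^\top\Sigma a,\qquad h_*=\frac{\Sigma a}v,\qquad\beta_*=2v(1-2\gamma).$$
On $E_t$, the norm $\|h_t\|_\infty$ is at least a positive constant that depends only on $f$. By (12), there is $\bar\beta\ge2\beta_*$, independent of $\eta$ and $A$, such that $\mathbb P_t(E_t)\le2m/T$ whenever $t\ge t_0$ and $\beta_t\ge\bar\beta$.

Now let $t\ge t_0$ and $\beta_t\le\bar\beta$, and write $N=N_{t,s'}$. Then $\delta\sqrt N=T^{o(1)}$. For $i\in s'$, (9) gives $N(\bar X_{i,N}-\mu_i)^2=O(\log L)$. Also $\mathrm{kl}(p,y)\sim(p-y)^2/(2x_i(1-x_i))$ as $p,y\to x_i$. By Lemma 8(b), the density of $h_t$ is therefore
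$$T^{-\beta_th^\top\Sigma^{-1}h/2+o(1)},$$
uniformly for bounded $h$.

Accuracy is independent of $h_t$ and has probability at least $c$. In an accurate round with $h_t$ bounded,
$$f(\theta_t)/\delta=-1+a^\top h_t+O(\eta)+o(1).$$
We also have the identity
$$h^\top\Sigma^{-1}h=(h-h_*)^\top\Sigma^{-1}(h-h_*)+(2a^\top h-1)/v,\qquad\text{with }\Sigma^{-1}\succeq4\,\mathrm{Id}.$$
For a lower bound, integrate the density over an $\eta$-ball around a suitable point $(1+O(\eta))h_*$. For an upper bound, use the identity for bounded $h$ and (12) for large $h$. This yields
$$\mathbb P_t(E_t)\ge T^{-\beta_t(1/(2v)+O(\eta))-o(1)},\tag{14}$$
$$\mathbb P_t(E_t,\ |h_t-h_*|\ge\varrho)\le T^{-\beta_t(1/(2v)+2\varrho^2-O(\eta))+o(1)}\qquad(\beta_t\ge\eta,\ 0\le\varrho\le1).\tag{15}$$

Once $\beta_t\ge(1+O(\eta))\beta_*$, we have $\mathbb P_t(E_t)\le T^{2\gamma-1}$. So $E_t$ occurs at most $N_*$ further times in expectation.

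While $\beta_t\le(1-O(\eta))\beta_*$, (10) and (14) give
$$\mathbb P_t(s'\in S_t)\ge c\,\mathbb P_t(E_t)\ge T^{-(1-2\gamma)(1-\eta)}.$$
After $t_0$, this phase lasts $O(LN_*T^{(1-2\gamma)(1-\eta)})=o(T)$ rounds in expectation.

Together with Step 1, these bounds show that $\beta_{T+1}=\beta_*+O(\eta)+o_{\mathbb P}(1)$. Let
$$I=\{t\in[t_0,T]:E_t\text{ holds and }\eta\le\beta_t\le\bar\beta\}.$$
The unit $s'$ is played in every round of $I$, apart from $O(L)$ rounds in expectation. Therefore
$$|I|=(\beta_*+O(\eta)+o_{\mathbb P}(1))LN_*,\qquad\mathbb E|I|\le\bar\beta LN_*+O(L).\tag{16}$$
At most $(\eta+o_{\mathbb P}(1))LN_*$ rounds outside $I$ have $Z_t\ne0$.

Divide (15) by (14), with $\varrho$ a sufficiently large multiple of $\sqrt\eta$. By (16), all but $o_{\mathbb P}(LN_*)$ rounds of $I$ satisfy $|h_t-h_*|=O(\sqrt\eta)$.

**Step 3: the other units.** Let $u\notin V$ be a unit that is not idle. We claim that, for $t\ge t_0$,
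$$\mathbb P_t(u\in S_t)\ge c\,\mathbb P_t(\theta_{t,u}\in Y_u)\,\mathbb P_t(E_t).\tag{17}$$
Require $\theta_{t,u}\in Y_u$, and require the remaining blocks outside $V$ to lie in $U$. If $u\in S'$, or if $u$ wins a step of $S'$, then $E_t$ forces $u$ to be played. If $u$ wins a step of $S$, it is played whenever the blocks in $V$ are within $\eta\delta$ of $\mu$, which has probability at least $c$. Independence of the blocks gives (17).

By (10), there is a constant $N_0$ such that $U_u$ has posterior mass at least $1-\eta$ after $N_0$ observations. Before then, $Y_u$ has mass at least $c$. By (17), the expected number of rounds of $I$ with $N_{t,u}<N_0$ is bounded.

The blocks outside $V$ are independent of $E_t$ under $\mathbb P_t$. With Step 0 and (16), the expected number of rounds of $I$ with $\theta_t\notin U$ is therefore $O(\eta)LN_*$.

By (13), the expected number of rounds $t\ge t_0$ with $\min_{u\in S}N_{t,u}\le\bar\beta LN_*$ is $O(LN_*)$. By (15), each belongs to $I$ with conditional probability $o(1)$. We discard these rounds too. In the remaining ordinary rounds of $I$, we have $\epsilon_t(S_t)\ge\epsilon_{t,s'}>\epsilon_t(S)$.

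**Step 4: the value of a round.** In each round of $I$ that has not been discarded, $\theta_t\in U$, $S_t=S'$ and
$$Z_t=\Phi(\theta_t,\mu)=\sum_{u\in S'}\kappa_uD_u.$$
There are three kinds of terms.

- If $u\in S$, accuracy gives $D_u=O(\eta)\delta$.
- If $u\notin V$, replacing block $u$ by $\mu_u$ keeps the vector in $U$ and leaves $f$ unchanged. So $D_u=0$.
- If $u=s'$, the replacement changes the output to $S$, so $\kappa_{s'}=1$. By $\mathcal C_t$ and the ordering of the units, both $\xi_{s'}$ and $\xi'_{s'}$ are within $\epsilon_{t,s'}\le3\delta/\sqrt\eta$ of $\mu$. They differ by $\delta h_t$ in block $s'$. Hence $D_{s'}=\delta(b^\top h_t+o(1))$.

So $Z_t=\delta(b^\top h_*+O(\sqrt\eta)+o(1))$ in these rounds. By (16) and (11), the quantity $\frac\delta L\sum_tZ_t$ differs from
$$\beta_*\,b^\top h_*=2(1-2\gamma)\,b^\top\Sigma a$$
by $o_{\mathbb P}(1)$ plus a term whose expected absolute value is $O(\sqrt\eta)$.

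Whether or not $s'\in S$, (4) bounds $\frac\delta L\sum_t|Z_t|$ on every table by a constant independent of $A$ and $\eta$. Take expectations, and let $T\to\infty$, then $\eta\to0$, then $A\to\infty$. $\square$

## E Technical Lemmas

**Lemma 8 (Beta posteriors).**

*(a) $\Pi_{i,N}$ is sub-Gaussian with variance proxy $1/(4(N+3))$. Its mean is within $1/(N+2)$ of $\bar X_{i,N}$.*

*(b) Its density is $c_N\exp(-N\,\mathrm{kl}(\bar X_{i,N},y))$, where $\mathrm{kl}(p,y)\le(p-y)^2/(y(1-y))$ is the Bernoulli relative entropy. We have $c_N\ge\sqrt{N+1}/2$, and $c_N=O(\sqrt{N+1})$ when $\bar X_{i,N}$ stays away from $0$ and $1$.*

*(c) For $L\ge1$, $\ \mathbb E_\mu\,\Pi_{i,N}\big(|y-\mu_i|>3\sqrt{L/(N+1)}\big)\le2T^{-4}$.*

*Proof.* Marchal and Arbel (2017) prove that $\mathrm{Beta}(a,b)$ has variance proxy $1/(4(a+b+1))$. Here $a+b=N+2$ and the mean is $(N\bar X_{i,N}+1)/(N+2)$, which gives (a).

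In (b), $c_N$ is the maximum of the density. A density bounded by $c_N$ has variance at least $1/(12c_N^2)$, so (a) gives the lower bound. The upper bound is Stirling's formula.

For (c), write $y-\mu_i$ as the centred posterior sample, plus $N(\bar X_{i,N}-\mu_i)/(N+2)$, plus a constant of size at most $1/(N+2)$. The sum of the first two terms has variance proxy at most $1/(2(N+1))$. Apply the sub-Gaussian tail bound at $2\sqrt{L/(N+1)}$. $\square$

**Lemma 9.** *For $a,z>0$, $\ \mathbb P_\mu\big(\exists N\in[a,2a]:N(\bar X_{i,N}-\mu_i)^2>z\big)\le2e^{-z}$.*

*Proof.* Hoeffding's (1963) maximal inequality states that
$$\mathbb P\Big(\max_{N\le k}N|\bar X_{i,N}-\mu_i|>y\Big)\le2e^{-2y^2/k}.$$
Take $k=2a$ and $y=\sqrt{az}$. $\square$
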